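# Kalman Smoothing with Nonsmooth Log-Concave Densities in Linear Total Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Aravkin, Burke and Pillonetto proved that one interior point iteration for Kalman smoothing with piecewise linear quadratic (PLQ) penalties costs about as much as a Gaussian smoother. We prove that the same is true of all the work needed to gain one digit of accuracy. For $N$ time steps of size $d$, a deterministic method reduces the duality gap of a well centered point by the factor $\varepsilon$ in $O(Nd^3\log(2/\varepsilon))$ operations in total, with an absolute constant. Fast matrix multiplication replaces the exponent $3$ by any number above $5/2$. The best earlier bounds are randomized, contain powers of $\log N$, and have a larger exponent of $d$ under fast multiplication.

We obtain the same running time for arbitrary log-concave noise made of independent blocks of bounded dimension, using only values of the penalties. For this class the dependence on both $N$ and $\varepsilon$ is optimal among deterministic methods.

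## 1. Introduction

Consider states $x_k\in\mathbb R^n$ and measurements $z_k\in\mathbb R^m$ related by

$$x_k=G_kx_{k-1}+w_k,\qquad z_k=H_kx_k+v_k,\qquad k=1,\dots,N,$$

where $x_0$ is known and the noises are independent, with positive definite covariances $Q_k$ and $R_k$. When their densities are log-concave, the maximum a posteriori trajectory minimizes

$$F(x)=\sum_{k=1}^N\Big[\rho_k^w\big(Q_k^{-1/2}(x_k-G_kx_{k-1})\big)+\rho_k^v\big(R_k^{-1/2}(H_kx_k-z_k)\big)\Big]\tag{1.1}$$

with convex penalties $\rho_k^w,\rho_k^v$. Quadratic penalties give the classical smoother, whose cost is linear in $N$. Outliers and jumps call for other choices, such as the $\ell_1$, Huber and Vapnik losses, all of which are PLQ.

The PLQ Kalman smoother theorem of Aravkin, Burke and Pillonetto (2013) gives the complexity $O(N(n^3+m^3+l))$ for an interior point (IP) method, where $l$ counts the inequalities that describe a penalty. This is the cost of one iteration, and the number of iterations is treated there as a constant on empirical grounds. Standard IP theory guarantees a number of iterations of order $\sqrt N$ per digit, and hence a total of order $N^{3/2}$.

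Linear total time is known in special scalar cases, notably total variation denoising (Johnson, 2013; Kolmogorov, Pock and Rolínek, 2016). For the general problem, the best bounds we know come from optimization with small treewidth. Let $d$ be the size of one time step, let $\omega$ be the matrix multiplication exponent, and let $\widetilde O$ hide powers of $\log(Nd)$. For linear programs with the structure of (1.1), Dong, Lee and Ye (2021) give $\widetilde O(Nd^3)$ operations per digit. They also treat convex constraints of bounded dimension. Gu and Song (2022) improve the bound to $\widetilde O(Nd^{(\omega+3)/2})$, and Dong et al. (2024) give a simpler derivation. Gu, Song and Zhang (2023) reach nearly linear time for quadratic objectives. All these methods are randomized. For general sums of convex functions of few variables, Dong et al. (2022) use a nearly linear number of subgradients, but their running time has additional polynomial factors.

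We prove the deterministic bound $O(Nd^\gamma)$ per digit, with $\gamma=3$ for ordinary matrix multiplication and any $\gamma>5/2$ for fast multiplication. The exponent can be taken below $(\omega+3)/2$ for every known upper bound on $\omega$. More importantly, no function of $N$ other than $N$ itself appears. No stability, observability or strong convexity is assumed.

Two ideas remove the logarithms. First, we control centrality through a fixed moment instead of a soft maximum. The IP method then tolerates a constant relative error in every coordinate without slowing down. Second, a displacement is passed down a binary tree of time intervals only when its energy exceeds a threshold. The moment bound makes the work at height $h$ decay geometrically in $h$, so the depth of the tree costs nothing.

Several ingredients come from earlier work. Partial updating goes back to Karmarkar (1984), and IP steps computed from stale data to Cohen, Lee and Song (2021) and Lee, Song and Zhang (2019). Lee and Vempala (2021) use dyadic update schedules. Trees of Schur complements come from nested dissection (George, 1973), and Dong et al. (2024) maintain them by low rank updates. Our PLQ potential modifies that of Todd and Ye (1990), using inverse powers in the spirit of Peng, Roos and Terlaky (2002). Our smoothing of general penalties is a form of the entropic barrier of Bubeck and Eldan (2015).

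Section 2 states a general theorem on following a path lazily. Section 3 applies it to PLQ penalties. Section 4 applies it to log-concave densities and gives the lower bound. Section 5 concludes, and Section 6 contains the proofs.

## 2. Optimization by Lazy Path Following

### 2.1 Preliminaries

An *operation* is an arithmetic operation, comparison or square root of real numbers. In Section 4 we also allow the exponential function. We write $\|v\|_T=(v^TTv)^{1/2}$.

Fix $\gamma\in(5/2,3]$ and a method that multiplies $r\times r$ matrices in $O(r^\gamma)$ operations. One exists for every such $\gamma$ (Coppersmith and Winograd, 1990), and inversion has the same cost (Bunch and Hopcroft, 1974). By blocking, a product with one dimension $r\le d$ and the others at most $d$ costs $O(d^2r^{\gamma-2})$.

Let $x=(x_1,\dots,x_N)$ and $u=(u_1,\dots,u_N)$ have blocks of dimension at most $d$. We call the index $k$ a *stage*. A *chain matrix* is a matrix $B$ of the form

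$$(Bx)_k=B_k^-x_{k-1}+B_k^+x_k,\qquad B_1^-=0,\qquad B_k^+\text{ injective}.$$

Let $T=\operatorname{diag}(T_k)$ be positive definite, let $V$ have two columns and blocks $V_k$, and let $t\in\mathbb R^2$. The system

$$T\dot u=B\dot x+Vt,\qquad B^T\dot u=0\tag{2.1}$$

is a Gaussian smoothing problem. It has a unique solution, in which $\dot x$ minimizes $\|B\dot x+Vt\|_{T^{-1}}$. In particular,

$$\|\dot u\|_T\le\|Vt\|_{T^{-1}}.\tag{2.2}$$

### 2.2 Lazy schemes

Both of our algorithms move along solutions of (2.1), with coefficients that are refreshed only occasionally. The following definition records what they share.

**Definition 1 (lazy scheme).** A lazy scheme moves $x$, $u$ and $\nu\ge1$ vectors $\zeta_i$ of bounded dimension, called *cells*, in an artificial time $\tau$. Each cell belongs to a stage, and a stage has at most $d$ cells.

Each cell has a *record*, made at time $0$ or at its latest *reset*, when $\zeta_i$ had the value $\bar\zeta_i$. The record fixes a norm $|\cdot|_i$, a linear map $L_i$, a weight $\alpha_i>0$ and a price $c_i\ge1$. The *drift* of the cell is $|\zeta_i-\bar\zeta_i|_i$. The records of stage $k$ fix $T_k$, $V_k$ and a matrix $S_k$ with $O(d)$ rows and two columns. We write $S$ for the stack of the $S_k$. All records together fix $t$.

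Between resets, $(x,u)$ moves with the velocity (2.1), and a cell of stage $k$ moves with velocity $\dot\zeta_i=L_i(\dot u_k,t)$. The scheme has *parameters* $(p,\theta,C_0)$ if the following hold.

- **(A1)** Applying $L_i$ costs $O(d)$ operations, and evaluating $|\cdot|_i$ costs $O(1)$. A reset computes the new record and the new $t$ in $O(c_i)$ operations, where $c_i$ is the old price. It changes $T_k$ by a matrix of bounded rank, whose factors cost $O(d)$ to form. Forming $V_k$ and $S_k$ costs $O(d^2)$. The initial records and matrices cost $O(Nd^\gamma)$.

- **(A2)** For every stage $k$ and all $u'$ and $t'$,
$$\sum_{i\text{ in stage }k}\alpha_i^{-2}\,|L_i(u',t')|_i^2\le\|u'\|_{T_k}^2+\|S_kt'\|^2.$$

- **(A3)** As long as no drift has exceeded $3\theta$, the records are well defined and
$$\big(\|\dot u\|_T^2+\|St\|^2\big)^p\sum_{i=1}^\nu(c_i\alpha_i)^{2p}\le C_0\,\nu^{p+1}.$$

Condition (A3) allows a few cells to have very large weights, since it bounds only one moment.

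**Theorem 2 (lazy path following).** There is an integer $p=p(\gamma)$ with the following property. For every lazy scheme with parameters $(p,\theta,C_0)$ and every integer $L\ge1$, a deterministic algorithm chooses resets so that no drift exceeds $3\theta$, and computes the state at time $L$ in $O(Nd^\gamma L)$ operations. The total price of the resets is $O(\nu L)$. The constants depend only on $\gamma,\theta,C_0$ and the constants in Definition 1.

## 3. Kalman Smoothing with PLQ Penalties

A PLQ penalty is a function $\rho(y)=\sup_{u\in U}\{\langle u,b_\rho+B_\rho y\rangle-\frac12u^TM_\rho u\}$, where $U$ is a nonempty polyhedron, $M_\rho\succeq0$, and $B_\rho$ is injective. Grouping the two penalties at each time step turns (1.1) into

$$F(x)=\sup_{A^Tu\le a}\Big\{\langle u,b+Bx\rangle-\tfrac12u^TMu\Big\},\qquad A=\operatorname{diag}(A_k),\quad M=\operatorname{diag}(M_k).$$

Here $B$ is a chain matrix, because $B_k^+$ contains the injective block $B_{\rho_k^w}Q_k^{-1/2}$. Let $d$ bound $n$ and both dimensions of every $A_k$. For the usual separable penalties, $d=O(n+m)$. Let $\nu\ge1$ be the number of columns of $A$. The case $\nu=0$ is the Gaussian one.

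Following Aravkin, Burke and Pillonetto, let $\mathcal F_+$ be the set of $(s,q,u,x)$ with $s,q>0$ and

$$B^Tu=0,\qquad b+Bx=Mu+Aq,\qquad A^Tu+s=a.\tag{3.1}$$

Their theorem assumes that $\mathcal F_+$ is nonempty and that

$$\operatorname{null}(M_k)\cap\operatorname{null}(A_k^T)=\{0\}\quad\text{for all }k.\tag{3.2}$$

We make the same assumptions and start from any given point of $\mathcal F_+$.

**Theorem 3 (PLQ smoothing in linear total time).** Assume (3.2). Let $(s^0,q^0,u^0,x^0)\in\mathcal F_+$ be given, and put

$$\chi=\frac{\langle q^0,s^0\rangle/\nu}{\min_iq_i^0s_i^0}.$$

For every $\varepsilon\in(0,1)$, a deterministic algorithm finds $(s,q,u,x)\in\mathcal F_+$ with

$$F(x)-\inf F\le\langle q,s\rangle\le\varepsilon\langle q^0,s^0\rangle$$

in $O\big(Nd^\gamma\log(2\chi/\varepsilon)\big)$ operations in total. The constant depends only on $\gamma$.

**Remark 4 (starting points).** For any combination of $\ell_1$, Huber and Vapnik penalties, $U$ is a box whose center $u^0$ satisfies $B^Tu^0=0$. Let $h_j$ be its half widths. Take any $x^0$, put $e=b+Bx^0-Mu^0$, and choose $\mu_0>0$ with $\mu_0\ge\max_jh_j|e_j|$. Give the upper and lower bounds on $u_j$ the multipliers $\mu_0/h_j\pm e_j/2$. Then (3.1) holds, the gap is $\nu\mu_0$, and $\chi\le2$. An error of $\delta$ per inequality therefore costs $O(N(n+m)^\gamma\log(2+\mu_0/\delta))$ operations. Gaussian process noise is covered by taking the noise-free trajectory for $x^0$ and setting $u^0=0$ on the process rows.

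**Remark 5 (many inequalities).** Suppose that $n$ and $\dim u_k$ are at most $d'$, while $A_k$ has up to $l>d'$ columns. Split stage $k$ into $r=\lceil l/d'\rceil$ stages, each with its own copy of $u_k$. Each copy receives $M_k/r$, a fixed column basis of $A_k$, and at most $d'$ of the other columns. Give the copies the linear terms

$$b_k+B_k^-x_{k-1}+\xi_1,\quad \xi_2-\xi_1,\quad\dots,\quad B_k^+x_k-\xi_{r-1},$$

with new states $\xi_j$. The first equation of (3.1) forces the copies to agree. Summing their remaining equations maps strictly feasible points back to $\mathcal F_+$ and preserves the gap. The starting point lifts if the multiplier of each repeated column is shared equally, which multiplies $\chi$ by at most $r$. With $\gamma=3$ the cost is $O(Nl\,d'^2\log(2l\chi/\varepsilon))$, nearly linear in $l$.

## 4. Kalman Smoothing with General Log-Concave Densities

We now drop the polyhedral structure. Let $y=b+Bx$ be the vector of whitened residuals that appear in (1.1). Again $B$ is a chain matrix, now with $d=n+m$. Suppose that $y$ splits into $\nu$ blocks $y_i$ of dimension at most $d_0$, each lying within one stage, and that

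$$F(x)=\sum_{i=1}^\nu f_i(y_i).$$

Densities assembled from scalar building blocks have $d_0=1$. Every objective (1.1) has this form with $d_0=\max(n,m)$.

The data are a trajectory $x^0$ with residual $y^0$ and numbers $\varrho,\Lambda>0$. We assume that each $f_i$ is finite and convex on the cube $Y_i=\{y_i:\|y_i-y_i^0\|_\infty\le\varrho\}$, and that $\sup_{Y_i}f_i-\inf_{Y_i}f_i\le\Lambda$. Put

$$X=\{x:\ (b+Bx)_i\in Y_i\text{ for all }i\}.$$

If $\varrho$ is large enough that $X$ contains a minimizer of $F$, then $\inf_XF$ is the unconstrained minimum.

**Theorem 6 (log-concave smoothing in linear total time).** For every $\varepsilon\in(0,1)$, a deterministic algorithm finds $x\in X$ with

$$F(x)-\inf_XF\le\varepsilon\nu\Lambda.\tag{4.1}$$

It uses $O(\nu\log(2/\varepsilon))$ evaluations of individual functions $f_i$ and $O(Nd^\gamma\log(2/\varepsilon))$ other operations. The constants depend only on $\gamma$ and $d_0$.

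The theorem covers all finite-valued quadratic support penalties of Aravkin, Burke and Pillonetto, polyhedral or not, provided that they can be evaluated. It needs neither a dual representation nor a point of $\mathcal F_+$.

The next statement shows that the count cannot be improved. It uses the classical adversary argument of Nemirovski and Yudin (1983). Dong et al. (2022) give a similar bound with a different normalization of the error.

**Proposition 7.** For all $N$ and $m\le n$, there is a model with scalar blocks for which every deterministic algorithm that guarantees (4.1) needs at least $\frac\nu2\log_{32}\frac1{64\varepsilon}$ evaluations in the worst case. This remains true if an evaluation also returns a subgradient.

Thus, in fixed dimensions, the deterministic complexity of log-concave smoothing is $\Theta(N\log(1/\varepsilon))$ for small $\varepsilon$. Up to a constant factor, it is no harder than $N$ unrelated problems in one variable.

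## 5. Conclusions

Linear dependence on the length of the time series holds for the entire run of a nonsmooth Kalman smoother. It holds for all PLQ penalties under the original hypotheses, given a strictly feasible point, and for general convex penalties in fixed dimension.

The results have limits. They count real operations, and we have not studied rounding or practical performance. The error is measured relative to the initial gap or per penalty, so a fixed absolute error in the whole sum requires $\varepsilon$ of order $1/N$. The constant in Theorem 6 grows rapidly with $d_0$. Proposition 7 does not apply to explicitly given PLQ penalties. Finally, we do not claim that the exponent of $d$ is optimal. For a single dense linear program, Jiang, Kyng and Zöcklein (2026) obtain the exponent $\omega+o(1)$ with randomization.

## 6. Appendix

The letter $C$ denotes constants that may change from line to line. Auxiliary notation is local to each subsection.

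### 6.1 Proof of Theorem 2

Put

$$\sigma=\min\{\gamma-2,\tfrac34\},\qquad\beta=\frac{p-1}{2p},\qquad\kappa=\frac{2(p-1)}{p+1}.$$

We have $\sigma>1/2$, while $\beta\to1/2$ and $\kappa\to2$ as $p\to\infty$. We can therefore fix $p$ so that

$$3-\beta\le\gamma,\qquad\sigma\kappa>1,\qquad(1-\beta)(1-\sigma)\le\sigma(\kappa-1)/2.\tag{6.1}$$

For $\gamma=3$, the value $p=8$ suffices.

**Step 1: the tree.** The nodes of height $h$, for $0\le h\le\lceil\log_2N\rceil$, are the nonempty sets $(j2^h,(j+1)2^h]\cap\{1,\dots,N\}$. There are $K_h\le2N2^{-h}$ of them. A *message* for the node $I=(j,k]$ is a vector $\mathbf m=(\xi_j,\xi_k,t')$, with $t'\in\mathbb R^2$ and $\xi_0=0$. Define the quadratic form

$$E_I(\mathbf m)=\min_{\xi_{j+1},\dots,\xi_{k-1}}\ \sum_{l\in I}\|B_l^-\xi_{l-1}+B_l^+\xi_l+V_lt'\|^2_{T_l^{-1}}.$$

When $\xi_j=0$ and $t'=0$, the sum is positive definite in $(\xi_{j+1},\dots,\xi_k)$, because each $B_l^+$ is injective. The minimizer is therefore unique. Through it, the message *encodes* the displacement

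$$\Delta x_l=\xi_l,\qquad\Delta u_l=T_l^{-1}(B_l^-\xi_{l-1}+B_l^+\xi_l+V_lt'),\qquad\Delta\zeta_i=L_i(\Delta u_l,t')$$

of the stages $l\in I$ and their cells. This displacement is linear in $\mathbf m$ and depends only on the records in $I$.

Let $\alpha_I$ be the largest weight of a cell in $I$, or zero if there is none. Define the seminorm

$$\|\mathbf m\|_I=\alpha_I\Big(E_I(\mathbf m)+\sum_{l\in I}\|S_lt'\|^2\Big)^{1/2}.$$

Since $E_I(\mathbf m)=\sum_{l\in I}\|\Delta u_l\|_{T_l}^2$, condition (A2) gives

$$|\Delta\zeta_i|_i\le\|\mathbf m\|_I\quad\text{for every cell in }I.\tag{6.2}$$

Suppose that $I$ has two children, and let $\Omega$ be the matrix of the sum of their forms. Use the index $c$ for their common endpoint and $o$ for the other variables. Then $\Omega_{cc}\succ0$, and the matrix of $E_I$ is $\Omega_{oo}-\Omega_{oc}\Omega_{cc}^{-1}\Omega_{co}$. Setting $\xi_c=-\Omega_{cc}^{-1}\Omega_{co}\mathbf m$ *splits* $\mathbf m$ into two messages for the children, which together encode the same displacement. A node with one child passes its message on unchanged.

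Each node stores $E_I$, $\alpha_I$ and $\sum_{l\in I}S_l^TS_l$. A node with two children also stores $\Omega$ and $\Omega_{cc}^{-1}$. A leaf stores $T_k$ and $T_k^{-1}$, and the root stores the inverse of the block of its form that belongs to $\xi_N$. Initialization costs $O(Nd^\gamma)$. Splitting a message, evaluating its seminorm, and decoding it at a leaf each cost $O(d^2)$.

For the solution of (2.1), put $\dot{\mathbf m}_I=(\dot x_j,\dot x_k,t)$. A global minimizer is also optimal on each interval given its endpoints. Hence $\dot{\mathbf m}_I$ encodes the true velocity on $I$, splits into the corresponding messages of the children, and satisfies

$$E_I(\dot{\mathbf m}_I)=\sum_{l\in I}\|\dot u_l\|_{T_l}^2.\tag{6.3}$$

At the root it is found in $O(d^2)$ operations by minimizing over $\xi_N$.

**Step 2: the algorithm.** Put $\theta_h=\theta(1-2^{-\beta/2})2^{-\beta h/2}$, so that $\sum_h\theta_h\le\theta$. Choose $J$ with $\sqrt d\le2^J<2\sqrt d$. Multiples of $2^{-J}$ are called *scheduled* times. The *order* of a scheduled time $\tau$ is the least $j\ge0$ for which $2^j\tau$ is an integer. Put

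$$\vartheta_j=\theta\big(\tfrac12-\tfrac142^{-j/p}\big).$$

Each leaf holds stored values of $x_k$, $u_k$ and its cells. Each node holds a pending message $\mathbf m_I$, initially zero. To *visit* an internal node is to split its pending message, add the parts to those of its children, and set its own to zero. To visit a leaf is to add the encoded displacement to the stored values and set the message to zero.

One step of the algorithm consists of the following.

1. Compute $\dot{\mathbf m}_{\rm root}$. Advance time by $\Delta\tau=\theta/\|\dot{\mathbf m}_{\rm root}\|_{\rm root}$, or to the next scheduled time if that comes no later. Give the root the pending message $\Delta\tau\,\dot{\mathbf m}_{\rm root}$.
2. If the new time is not scheduled, visit the root. Recursively visit every child $I$ of a visited node for which $\|\mathbf m_I\|_I>\theta_h$, where $h$ is the height of $I$. At each visited leaf, reset the cells whose drift exceeds $\theta$.
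3. If the new time is scheduled and has order $j$, visit all nodes from the top down. Reset the cells whose drift exceeds $\vartheta_j$.
4. Working from the bottom up, update the data of the nodes that contain a reset cell.

Three invariants hold between steps:

- The true state equals the stored values plus the displacements encoded by all pending messages.
- The pending message is zero at the root and has seminorm at most $\theta_h$ at height $h$.
- The stored value of each cell is within $\theta$ of $\bar\zeta_i$ in the norm $|\cdot|_i$.

To see this, note that after the visits, a visited leaf and all its ancestors have zero messages. Its stored values are then the true ones, so its drifts are known exactly. A reset changes only nodes with zero messages, so it alters neither the meaning nor the seminorm of any pending message. The tests in items 2 and 3 give the two bounds.

By (6.2), a drift during a step is at most $\theta+\sum_h\theta_h+\theta\le3\theta$. Hence (A3) holds throughout. At time $L$ all nodes are visited, so the final state is explicit.

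**Step 3: the number of visits.** Put $\mathcal E=\|\dot u\|_T^2+\|St\|^2$. For a set $Z$ of at most $K$ cells, Hölder's inequality and (A3) give

$$\Big(\mathcal E\sum_{i\in Z}(c_i\alpha_i)^2\Big)^{1/2}\le K^\beta\Big(\mathcal E^p\sum_i(c_i\alpha_i)^{2p}\Big)^{1/(2p)}\le CK^\beta\nu^{1-\beta}.$$

Apply this to a set containing one cell of largest weight from each node of height $h$. By (6.3) and the Cauchy–Schwarz inequality,

$$\sum_{I\text{ of height }h}\|\dot{\mathbf m}_I\|_I\le CK_h^\beta\nu^{1-\beta}.\tag{6.4}$$

Using (A2) in place of (6.3), we obtain for every set $Z$ of cells

$$\sum_{i\in Z}c_i|\dot\zeta_i|_i\le C|Z|^\beta\nu^{1-\beta}.\tag{6.5}$$

When a node $I$ is tested or visited, its pending message equals the integral of $\dot{\mathbf m}_I$ since its previous visit, or since time $0$. This is clear at the root. It passes from a parent to a child because the parent's splitting map is constant between its visits, and the child is visited only when the parent is.

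The seminorm of $I$ is also constant between its visits. Each unscheduled visit at height $h$ therefore accounts for at least $\theta_h$ of $\int\|\dot{\mathbf m}_I\|_I\,d\tau$. By (6.4) and $\nu\le Nd$, the number of visits at height $h$ is at most

$$K_h2^JL+CK_h^\beta\nu^{1-\beta}L/\theta_h\le CNL\,d^{1-\beta}2^{-\beta h/2}.\tag{6.6}$$

In particular, there are finitely many steps. Summing over $h$, all visits and tests cost $O(NLd^{3-\beta})$, which is $O(NLd^\gamma)$ by (6.1).

**Step 4: the price of the resets.** Consider a time window of length $\Delta$ and a family of resets in it, of total price $\Pi$. Suppose that before each of these resets the drift of its cell grew by at least $\eta$, within the window and since the previous reset of that cell. The family involves at most $\min(\Pi,\nu)$ cells. Prices are constant between resets, so integrating (6.5) gives

$$\eta\,\Pi\le C\Delta\min(\Pi,\nu)^\beta\nu^{1-\beta},\qquad\text{and hence}\qquad\Pi\le C\nu(\Delta/\eta)^{1/(1-\beta)}.\tag{6.7}$$

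Let $\Pi_j$ be the total price of the resets at scheduled times of order $j$, and let $\Pi_*$ be that of the unscheduled resets.

For $j=0$, the first inequality in (6.7), with $\Delta=L$ and $\eta=\theta/4$, gives $\Pi_0\le C\nu L$.

If $\tau$ has order $j\ge1$, then $\tau-2^{-j}$ has smaller order, so all drifts were at most $\vartheta_{j-1}$ just after that time. Apply (6.7) with $\Delta=2^{-j}$ and $\eta=\vartheta_j-\vartheta_{j-1}\ge2^{-j/p}/C$. The resets at $\tau$ have price at most $C\nu2^{-\kappa j}$.

Just after any scheduled time, all drifts are at most $\theta/2$. Apply (6.7) with $\Delta=2^{-J}$ and $\eta=\theta/2$. Since $1/(1-\beta)\ge\kappa$, the unscheduled resets before the next scheduled time have price at most $C\nu2^{-\kappa J}$.

Summing over the windows gives

$$\Pi_j\le C\nu L\,2^{(1-\kappa)j},\qquad\Pi_*\le C\nu L\,d^{(1-\kappa)/2}.\tag{6.8}$$

Since $\kappa>1$, the total price is $O(\nu L)$. The bounds (6.8) also hold for the numbers of resets, because $c_i\ge1$.

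**Step 5: the matrix updates.** Suppose that $r\ge1$ cells of a node are reset in one step. At a leaf, Woodbury's formula changes $T_k^{-1}$ by a factored matrix of rank $O(r)$. The change in $V_k$ affects only two rows and two columns of $E_I$, which can be recomputed in $O(d^2)$ operations. So $E_I$ changes by a product of factors with at most $C_1r$ columns, for a constant $C_1$.

At an internal node, let $\Omega$ change by $XY^T$. Woodbury's formula updates $\Omega_{cc}^{-1}$, and the Schur complement changes by

$$(X_o-\Omega_{oc}\Omega_{cc}^{-1}X_c)\,(I+Y_c^T\Omega_{cc}^{-1}X_c)^{-1}\,(Y_o-\Omega_{oc}\Omega_{cc}^{-1}Y_c)^T.$$

The middle inverse exists because the new $\Omega_{cc}$ is positive definite. The numbers of columns add over the children, so the bound $C_1r$ holds with the same $C_1$ at every height. The extra inverse at the root is also updated by Woodbury's formula. If $C_1r>d$, we instead recompute the node, and likewise its ancestors, from scratch.

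In every case the node costs

$$O\big(d^2\min(r,d)^{\gamma-2}\big)=O\big(d^\gamma(r/d)^\sigma\big).$$

By concavity, at most $K$ node updates involving at most $\Pi$ resets in all cost $O(d^\gamma K^{1-\sigma}(\Pi/d)^\sigma)$.

For scheduled times of order $j$ and nodes of height $h$, take $K=K_h2^jL$. By (6.8), their cost is at most

$$CNLd^\gamma\,2^{-(1-\sigma)h}\,2^{(1-\sigma\kappa)j}.$$

For unscheduled times, every updated node was visited, so (6.6) bounds $K$. Their cost at height $h$ is at most

$$CNLd^\gamma\,2^{-(1-\sigma)\beta h/2}\,d^{(1-\beta)(1-\sigma)-\sigma(\kappa-1)/2}.$$

By (6.1), the sums of these bounds over $h$ and $j$ are $O(NLd^\gamma)$. ∎

### 6.2 Proof of Theorem 3

Take $p$ from Theorem 2. Constants in this proof depend only on $\gamma$.

**The gap.** Let $(s,q,u,x)\in\mathcal F_+$. Whenever $A^Tu'\le a$, equation (3.1) gives

$$\langle u',b+Bx\rangle-\tfrac12u'^TMu'=\langle u',Mu+Aq\rangle-\tfrac12u'^TMu'\le\tfrac12u^TMu+\langle a,q\rangle.$$

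Since $B^Tu=0$, every $x'$ satisfies

$$F(x')\ge\langle u,b+Bx\rangle-\tfrac12u^TMu=\tfrac12u^TMu+\langle a-s,q\rangle.$$

Hence $F(x)-\inf F\le\langle q,s\rangle$.

**The potential.** With $w_i=q_is_i$, define

$$\mu_+=\frac1\nu\sum_iw_i,\qquad\mu_-=\Big(\frac1\nu\sum_iw_i^{-p}\Big)^{-1/p},\qquad\Phi=2\log\mu_+-\log\mu_-.$$

Since $\min_iw_i\le\mu_-\le\mu_+$, we always have $\log\mu_+\le\Phi$. Initially $\Phi\le\log\mu_++\log\chi$.

**The scheme.** The cells are $\zeta_i=(q_i,s_i)$, and a record is a copy $(\bar q_i,\bar s_i)$. Let $\bar\mu_\pm$ be the two means computed from the records. Put $v_i=(\bar q_i\bar s_i)^{1/2}$ and $W=\operatorname{diag}(\bar q_i/\bar s_i)$. With powers taken componentwise, define

$$g^+=\frac{2v}{\bar\mu_+},\qquad g^-=\bar\mu_-^p\,v^{-2p-1},\qquad g=g^+-g^-.$$

We have $\langle g,v\rangle=\nu$ and $\|v\|^2=\nu\bar\mu_+$. Thus $\|g\|\ge(\nu/\bar\mu_+)^{1/2}=\|g^+\|/2$, and so $\|g^-\|\le3\|g\|$. The power mean inequality gives $\|g^-\|^2\ge\nu/\bar\mu_-$. Together these give

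$$\|g^+\|+\|g^-\|\le5\|g\|,\qquad\nu/\|g\|\le3\sqrt{\nu\bar\mu_-}.\tag{6.9}$$

Set

$$T=M+AWA^T,\qquad S=[\,v,\ -v^{-2p-1}\,],\qquad V=AW^{1/2}S,\qquad t=\frac{\nu}{\|g\|^2}\Big(\frac2{\bar\mu_+},\ \bar\mu_-^p\Big).$$

Then $T\succ0$ by (3.2), and $St=\nu g/\|g\|^2$. The maps $L_i$ are given by

$$\dot s=-A^T\dot u,\qquad\dot q=-W\dot s-W^{1/2}St.$$

The motion preserves (3.1), because $B\dot x-M\dot u-A\dot q=B\dot x+Vt-T\dot u=0$. Finally, take

$$|(q',s')|_i=\max\{|q'|/\bar q_i,\ |s'|/\bar s_i\},\qquad\alpha_i=\sqrt2/v_i,\qquad c_i=1.$$

If $\theta<1/3$, drifts of at most $3\theta$ keep $q$ and $s$ positive.

**Verification of (A1)–(A3).** A reset changes $T_k$ by rank one. The vector $t$ depends only on the sums of $v_i^2$, $v_i^{-2p}$ and $v_i^{-4p-2}$, which are updated in constant time. The other parts of (A1) are immediate.

Put $\delta^s=W^{1/2}\dot s$ and $\delta^q=W^{-1/2}\dot q$, so that $\delta^q+\delta^s=-St$. Then

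$$\alpha_i^{-2}|\dot\zeta_i|_i^2=\tfrac12\max\{(\delta_i^q)^2,(\delta_i^s)^2\}\le(\delta_i^s)^2+(St)_i^2.$$

The sum of $(\delta_i^s)^2$ over stage $k$ is at most $\|\dot u_k\|_{T_k}^2$. These computations hold for arbitrary arguments of the maps $L_i$, so (A2) follows.

For the solution of (2.1),

$$\langle\delta^q,\delta^s\rangle=-\langle A\dot q,\dot u\rangle=-\langle B\dot x-M\dot u,\dot u\rangle=\dot u^TM\dot u.$$

Consequently

$$\|\delta^q\|^2+\|\delta^s\|^2+2\dot u^TM\dot u=\|St\|^2=\nu^2/\|g\|^2.\tag{6.10}$$

By (6.9) and (6.10), $\|\dot u\|_T^2+\|St\|^2\le18\nu\bar\mu_-$. Also $\sum_i\alpha_i^{2p}=2^p\nu\bar\mu_-^{-p}$. This proves (A3) with $C_0=36^p$.

**Progress.** While the drifts are at most $3\theta$, each of $q_i,s_i,\mu_+,\mu_-$ is within a factor $1+O(\theta)$ of its recorded value. Therefore

$$\nu v_i\frac{\partial\Phi}{\partial w_i}=v_i\Big(\frac2{\mu_+}-\frac{\mu_-^p}{w_i^{p+1}}\Big)=g_i+O(\theta)(g_i^++g_i^-),$$

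$$\frac{\dot w_i}{v_i}=\frac{s_i}{\bar s_i}\delta_i^q+\frac{q_i}{\bar q_i}\delta_i^s=-(St)_i+O(\theta)\big(|\delta_i^q|+|\delta_i^s|\big).$$

Multiply these expressions and sum over $i$. By (6.9) and (6.10),

$$\nu\dot\Phi\le-\nu+C\theta\big(\|g^+\|+\|g^-\|\big)\big(\|\delta^q\|+\|\delta^s\|\big)\le-\nu+10C\theta\nu.$$

Fix $\theta$ so small that $\dot\Phi\le-1/2$. Resets do not change $\Phi$, since it depends only on the true state. At any time $L\ge2\log(\chi/\varepsilon)$, the mean $\mu_+$ is therefore at most $\varepsilon$ times its initial value. Theorem 2 completes the proof. ∎

### 6.3 A smoothing lemma

Let $Y$ be a cube of dimension $j\le d_0$, and let $f$ be convex and bounded on $Y$. For $u\in\mathbb R^j$ and $\lambda>0$, consider the density

$$\pi(y)\propto\exp\big(\lambda(\langle u,y\rangle-f(y))\big),\qquad y\in Y,$$

with mean $\mu$ and covariance $\Sigma$. A pair $(\bar\mu,\bar\Sigma)$ has *error* $\delta$ if

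$$\|\bar\mu-\mu\|_{\Sigma^{-1}}\le\delta\qquad\text{and}\qquad(1-\delta)\Sigma\preceq\bar\Sigma\preceq(1+\delta)\Sigma.$$

**Lemma 8.** The following hold with constants that depend only on $d_0$.

1. Along a differentiable path $(u,\lambda)$, put $\sigma=\lambda\|\dot u\|_\Sigma$ and $r=|\dot\lambda|/\lambda$. Then
$$\|\dot\mu-\lambda\Sigma\dot u\|_{\Sigma^{-1}}\le Cr,\qquad-C(\sigma+r)\Sigma\preceq\dot\Sigma\preceq C(\sigma+r)\Sigma.$$
2. If $\|y-\mu\|_{\Sigma^{-1}}\le1/10$, then $y\in Y$ and $f(y)-\langle u,y\rangle\le\inf_Y(f-\langle u,\cdot\rangle)+C/\lambda$.
3. Given a pair with error $1/2$, one can compute a pair with error $\delta\in(0,1/2)$ using $O(\delta^{-c})$ evaluations and operations, where $c=d_0(d_0+3)$.

*Proof.* A log-concave density in $\mathbb R^j$ with mean zero and identity covariance is bounded above, and is bounded below on the ball of radius $1/9$, by positive constants depending only on $j$ (Lovász and Vempala, 2007, Theorem 5.14). The set on which it exceeds half the lower bound is convex, contains that ball, and has bounded volume. It therefore has bounded diameter. Log-concavity along rays now gives the envelope $Ce^{-\|y\|/C}$.

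For statements 1 and 2, make an affine change of coordinates so that $\mu=0$ and $\Sigma=I$ at the parameter value in question. The two bounds give $\pi(y)\ge\sup\pi/C$ for $\|y\|\le1/10$, which is statement 2.

The envelope bounds $\mathbb E\|y\|^4$ and $\mathbb E\log^2\pi$. Differentiation under the integral gives, for a fixed polynomial $\varphi$,

$$\frac{d}{d\tau}\mathbb E\varphi=\operatorname{Cov}\Big(\varphi,\ \lambda\langle\dot u,y\rangle+\frac{\dot\lambda}{\lambda}\log\pi\Big).$$

Taking $\varphi$ of degree one and two, and applying the Cauchy–Schwarz inequality, proves statement 1.

For statement 3, use the given pair and a Cholesky factorization to normalize the coordinates. The density again has an envelope $Ce^{-\|y\|/C}$. Cover $[-1/\delta,1/\delta]^j$ by a grid of mesh $h\asymp\delta^{j+2}$, which has $O(\delta^{-c})$ boxes.

Each set $\{\pi>\ell\}$ is convex, so only $O((\delta h)^{1-j})$ boxes meet both it and its complement. Integrating over $\ell$, the oscillations of $\pi$ on the boxes have sum $O((\delta h)^{1-j})$. For a monomial $\varphi$ of degree at most two, the Riemann sum for $\int\varphi\pi$ therefore has error $O(h\delta^{-j-1})=O(\delta)$ on the grid. The omitted tail is also $O(\delta)$. The unknown normalizing constant cancels in ratios of these sums. We obtain the mean and covariance with error $O(\delta)$, and it remains to rescale $\delta$. ∎

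### 6.4 Proof of Theorem 6

Take $p$ from Theorem 2 and $c$ from Lemma 8, and put $P=2p(c+1)$. We will choose a small $\eta\le1/10$ and then a much smaller $\theta$. Until they are fixed, $C$ and the $O(\cdot)$ error terms depend only on $d_0$.

Let $\mu_i,\Sigma_i$ be the moments of Lemma 8 for $f_i$, $Y_i$, the block $u_i$ of $u$, and a common $\lambda$. Define

$$e_i=y_i-\mu_i,\qquad g_i=1-\eta^{-2}\|e_i\|^2_{\Sigma_i^{-1}},\qquad\Psi=\sum_ig_i^{-P}.$$

We start from $x=x^0$, $u=0$ and $\lambda=\lambda_0$, and let $\lambda=\lambda_0e^{\eta\tau}$. The aim is to keep every $g_i$ positive.

**The scheme.** The cells are $\zeta_i=(u_i,y_i,\log(\lambda/\lambda_0))$. A record contains the values $\bar u_i,\bar y_i,\bar\lambda_i$ at the reset, estimates $\bar\mu_i,\bar\Sigma_i$ of the moments at that time, and

$$\bar e_i=\bar y_i-\bar\mu_i,\qquad\bar g_i=1-\eta^{-2}\|\bar e_i\|^2_{\bar\Sigma_i^{-1}},\qquad\omega_i=\bar g_i^{-P-1}.$$

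The initial records use the moments of the uniform density, namely $\bar\mu_i=y_i^0$ and $\bar\Sigma_i=\varrho^2I/3$, so that $\bar g_i=1$. The true density is within a factor $e^{\pm\lambda_0\Lambda}$ of the uniform one. With $\lambda_0=\theta/(C\Lambda)$, these estimates have error $\theta$. A reset uses Lemma 8(3), started from the old estimates, to obtain error $\theta\bar g_i^{\rm old}$.

The matrix $T$ is block diagonal over the cells. Its blocks, those of $V$ and $S$, and the vector $t$ are

$$T_i=\bar\lambda_i\bar\Sigma_i,\qquad V_i=[\,\omega_i\bar e_i/\eta,\ 0\,],\qquad S_i=\bar\lambda_i^{-1/2}\operatorname{diag}(\omega_i,1),\qquad t=\big(\sqrt\nu/\|\omega\|,\ \eta\big).$$

Let $\dot\zeta_i=(\dot u_i,\ T_i\dot u_i-V_it,\ t_2)$. By (2.1), the motion preserves $y=b+Bx$ and $B^Tu=0$. Finally, take

$$|(u',y',\ell)|_i=\frac{\bar\lambda_i\|u'\|_{\bar\Sigma_i}+\|y'\|_{\bar\Sigma_i^{-1}}+|\ell|}{\bar g_i},\qquad\alpha_i=\frac{\sqrt{6\bar\lambda_i}}{\bar g_i},\qquad c_i=\bar g_i^{-c}.$$

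**Accuracy of the records.** We claim that, as long as no drift has exceeded $3\theta$, every record has $\bar g_i\in(0,1]$ and has error $2\theta\bar g_i$ when it is made. This holds initially.

Suppose that it holds for the current record. Integrate Lemma 8(1) along the segment from $(\bar u_i,\log\bar\lambda_i)$ to $(u_i,\log\lambda)$. While $\Sigma_i$ stays within a factor two of $\bar\Sigma_i$, the integral of $\sigma+r$ is $O(\theta\bar g_i)$. For small $\theta$, continuity shows that it stays within this factor on the whole segment. We obtain

$$\|e_i-\bar e_i\|_{\Sigma_i^{-1}}+\big\|\Sigma_i^{-1/2}\bar\Sigma_i\Sigma_i^{-1/2}-I\big\|+|\bar\lambda_i/\lambda-1|\le C\theta\bar g_i,\tag{6.11}$$

and the recorded pair has error $C\theta\le1/2$ for the current moments. Since $\|\bar e_i\|_{\bar\Sigma_i^{-1}}\le\eta$ and $\theta\le\eta$, it follows that

$$g_i=\big(1+O(\theta/\eta)\big)\bar g_i>0.\tag{6.12}$$

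The same estimate at a reset gives $\bar g_i^{\rm new}=(1+O(\theta/\eta))\bar g_i^{\rm old}\ge\bar g_i^{\rm old}/2$. This proves the claim.

**Verification of (A1) and (A2).** For fixed $\theta$, a reset takes $O(c_i)$ evaluations and operations by Lemma 8(3). It changes $T$ by rank at most $d_0$, and $\|\omega\|^2$ is updated in constant time. This gives (A1). For arbitrary arguments $u',t'$,

$$\bar g_i\,|L_i(u',t')|_i\le2\bar\lambda_i^{1/2}\|u'_i\|_{T_i}+\omega_i|t'_1|+|t'_2|\le\sqrt{6\bar\lambda_i}\,\big(\|u'_i\|_{T_i}^2+\|S_it'\|^2\big)^{1/2},$$

which gives (A2).

**Verification of (A3).** Put $\sigma_i=\lambda\|\dot u_i\|_{\Sigma_i}$. By (2.2), $\|\dot u\|_T^2\le t_1^2\sum_i\omega_i^2/\bar\lambda_i$. Together with (6.11), this gives

$$\|\dot u\|_T^2+\|St\|^2\le C\nu/\lambda,\qquad\sum_i\sigma_i^2\le C\nu.\tag{6.13}$$

It remains to bound $\Psi$. By Lemma 8(1) and (6.11),

$$\dot e_i=T_i\dot u_i-V_it-\dot\mu_i=-t_1\omega_i\bar e_i/\eta+O(\theta\sigma_i+\eta),$$

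where the error is measured in the norm $\|\cdot\|_{\Sigma_i^{-1}}$. The change of $\Sigma_i$ contributes at most $C\eta^2(\sigma_i+\eta)$ to the derivative of $\|e_i\|_{\Sigma_i^{-1}}^2$. Hence

$$\frac{\eta}{2P}\frac{d}{d\tau}g_i^{-P}\le g_i^{-P-1}\Big[-t_1\omega_i\,\frac{e_i^T\Sigma_i^{-1}\bar e_i}{\eta^2}+C\eta(\sigma_i+1)\Big].$$

By (6.11), the fraction in the bracket is $1-\bar g_i+O(\theta/\eta)$. By (6.12), $g_i^{-P-1}=(1+O(P\theta/\eta))\omega_i$ when $P\theta/\eta$ is small. Summing over $i$ gives

$$\frac\eta{2P}\dot\Psi\le-t_1\sum_i\omega_i^2\big(1-\bar g_i-CP\theta/\eta\big)+C\eta\sum_i\omega_i(\sigma_i+1).$$

Separating the indices with $\bar g_i>1/2$ shows that $\sum_i\omega_i^2\bar g_i\le\frac12\|\omega\|^2+4^{P+1}\nu$. By (6.13) and the Cauchy–Schwarz inequality,

$$\frac\eta{2P}\dot\Psi\le\sqrt\nu\,\|\omega\|\Big[-\frac12+\frac{4^{P+1}\nu}{\|\omega\|^2}+C\Big(\frac{P\theta}\eta+\eta\Big)\Big].$$

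Fix $\eta$, and then $\theta$, so that the last term in the bracket is at most $1/8$ and each $g_i^{-P}$ is within a factor two of $\bar g_i^{-P}$. From now on constants may also depend on $\gamma$.

We have $\Psi\le2\|\omega\|^2$, so $\dot\Psi<0$ whenever $\Psi\ge2\cdot4^{P+2}\nu$. The function $\Psi$ is continuous across resets and is initially at most $2\nu$. Thus $\Psi\le2\cdot4^{P+2}\nu$ throughout, and

$$\sum_i(c_i\alpha_i)^{2p}\le C\lambda^p\sum_i\bar g_i^{-P}\le C\lambda^p\nu.$$

Together with (6.13), this is (A3).

**The final error.** Run the algorithm of Theorem 2 until time $L$. Since $g_i>0$, Lemma 8(2) applies to every block. It shows that $x\in X$. It also shows that every $x'\in X$, with residual $y'$, satisfies

$$F(x)-F(x')\le\langle u,y-y'\rangle+C\nu/\lambda=C\nu/\lambda,$$

because $y-y'=B(x-x')$ and $B^Tu=0$. The right side is at most $C\nu\Lambda e^{-\eta L}$, so $L=O(\log(2/\varepsilon))$ gives (4.1). The number of evaluations is bounded by a constant times the total price, which is $O(\nu L)$. ∎

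### 6.5 Proof of Proposition 7

Take $x_0=0$, $G_k=0$, $H_k=0$, $Q_k=I$, $x^0=0$ and $\varrho=\Lambda=1$. Up to a constant, $F$ is a sum of $Nn\ge\nu/2$ functions of separate variables in $[-1,1]$.

For each variable, an adversary maintains a convex function $f:[-1,1]\to[0,1]$ and an *active interval* $[c-r,c+r]$. On this interval $f(y)=f(c)+s|y-c|$ with $s>0$, and its interior contains no earlier query. Initially $f(y)=|y|$, $c=0$ and $r=s=1$.

When a query arrives, put $c'=c+r/2$ if the query is at most $c$, and $c'=c-r/2$ otherwise. Replace $f$ by $\max(f,\phi)$, where

$$\phi(y)=f(c)+\tfrac34sr+\tfrac18s|y-c'|,$$

and answer the query using the new function.

At the endpoints of the old active interval, $\phi\le f(c)+\frac{15}{16}sr<f$. By convexity, $\phi<f$ outside that interval as well. So earlier values and subgradients are unchanged, and the range remains in $[0,1]$. For $|y-c'|\le r/4$ we have $\phi\ge f$. This is the new active interval. It excludes the query, and the product $rs$ has been divided by $32$.

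Treat each output coordinate as one further query. If variable $i$ was queried $j_i$ times, its contribution to the error is then at least $32^{-j_i-1}$. With $J=\sum_ij_i$, convexity of the exponential gives a total error of at least $Nn\,32^{-1-J/(Nn)}$. For this to be at most $\varepsilon\nu\le2\varepsilon Nn$, we need $J\ge Nn\log_{32}(1/(64\varepsilon))$. ∎
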